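# Budgeted QoE Scheduling in Meta Computing: The Optimal Regret up to a Vanishing Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta computing system rents one of several meta computers in each round, serves $M$ users with it, and earns the logarithm of their total Quality-of-Experience (QoE) until a budget $B$ is spent. Li et al. stated an $O(\log B)$ regret bound for this problem. For related bandit models, the best known results identify the coefficient of $\log B$ but leave an unbounded remainder. This paper determines the regret itself, measured against the exact integer optimum. The answer is the expected loss in a knapsack problem in which each plausible but inferior meta computer must be rented at least a rounded Gaussian number of times. Under explicit regularity conditions, our algorithm attains this formula and no policy with a uniform polylogarithmic guarantee beats it, up to an additive error $O(\log\log B/M)+o(1)$. One algorithm is therefore optimal up to $o(1)$ once $M\gg\log\log B$, and we prove that this threshold is sharp.

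## I. Introduction

Meta computing [2] pools cloud, edge and terminal resources. Li et al. [1] model an early deployment as a collection of meta computers (MCs) with known prices and unknown QoE distributions. The operator rents one MC per round for all $M$ users and earns a concave utility of their total QoE.

The main theorem of [1] bounds the regret of an upper confidence bound (UCB) policy by $O(\log B)$, with no lower bound. Its comparator maximizes $\log(U_i)/c_i$, where $U_i$ is the mean QoE and $c_i$ the unit cost. A round earns about $\log(MU_i)$, so this comparator need not be optimal. Against the true optimum, the policy of [1] can have linear regret (Section VI-A).

We ask for the smallest regret attainable against the true optimum. A leading coefficient does not settle this question when there are many users. Exploration then takes about $(\log B)/M$ rounds, and a single wasted round costs about $\log M$.

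Three difficulties arise. The expected utility is a nonlinear function of the whole QoE distribution, and it changes with $M$. Feedback comes in indivisible blocks of $M$ values. Finally, the oracle solves an integer knapsack problem and may itself rent inferior MCs. Our contributions are as follows.

- We give an explicit formula for the optimal regret, with upper and lower bounds that match up to $O(\log\log B/M)+o(1)$ uniformly in $M$ (Theorem 3). One family of instances incurs an extra additive term, and we show that some such term is unavoidable.
- We show that optimality up to $o(1)$ is achievable if $M\gg\log\log B$ and impossible if $M=O(\log\log B)$ (Corollary 1).
- We prove an exponential moment bound for the empirical likelihood of the expected utility. It is polynomial in the sample size and independent of $M$ and of the distribution (Theorem 1).

**Organization.** Section II reviews earlier work and Section III sets up the problem. Section IV gives the algorithm and Section V analyzes it. Section VI evaluates the formula on examples, and Section VII concludes. The main theorem is proved in the Appendix.

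## II. Related Work

**Bandits with Budget Constraints.** Tran-Thanh et al. [3] combine UCB indices with a greedy knapsack rule and obtain logarithmic regret. Cayci et al. [4] treat random costs. Luedtke et al. [5] obtain the optimal leading coefficient for known costs and a per-round budget.

**Sharp Regret Bounds.** The optimal coefficient goes back to [6], [7]. Consider bounded rewards, unit costs and horizon $T$, and let $\mathcal K$ be the information number of an inferior arm. Building on Honda and Takemura [9], Garivier et al. [10] bound its expected number of pulls by $(\log T-\log\log T)/\mathcal K+O(1)$. Policies with a uniform guarantee need $\log T/\mathcal K-O(\log\log T)$ pulls [11]. Chang [12] attains the optimal coefficient for continuous nonlinear functionals, and Ramdas [13] characterizes the reward classes in which the coefficient is attainable. These two results have remainder $o(\log T)$.

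**Batches and Fluctuations.** Perchet et al. [14] study regret rates under batching. Gaussian fluctuations are known for the regret of some bandit algorithms [15] and for the stopping time of a sequential test of a bounded mean [16].

**Discussion.** To our knowledge, no earlier result determines the optimal instance-dependent regret of a nonparametric budgeted bandit up to $o(1)$. We borrow several ideas:

- The index adapts empirical KL-UCB [8], and the lower bound uses the change of measure of [6].
- The projection with an atom at the endpoint follows [9] and the theory of log-optimal portfolios [17].
- Mixtures over dual variables control empirical likelihoods with finitely many constraints [18]. We use the volume argument of [19].
- That optimal knapsacks contain few inferior items is classical [20].

Here the dual variables form an infinite-dimensional family. The new step in Theorem 1 reduces them to a fixed dimension, at a quadratic cost whose exponential moment is bounded.

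## III. System Model & Problem Formulation

### A. Resource Scheduling Model

There are $N\ge2$ MCs. Selecting MC $i$ costs $Mc_i$ and reveals $M$ independent QoE values in $[1,2]$ with a common unknown law. If their sum is $s$, the round earns $g(s)$. Total spending may not exceed $B$. Only the laws are unknown.

The utility is $g(s)=\log s$, as in [1], or $g(s)=(s/M)^\alpha/\alpha$ for a fixed $\alpha\in(0,1]$.

We record a QoE value $u$ by its shortfall $2-u$. Let $\mathcal P$ be the set of laws on $[0,1]$, and let $\nu_i\in\mathcal P$ be the shortfall law of MC $i$. Each MC has its own i.i.d. stream $X_{i,1},X_{i,2},\dots$, revealed in blocks of $M$. Let $\hat\nu_{i,n}$ be the empirical law of the first $n$ entries. Put $G=g(2M)$ and
$$\varphi(x)=G-g(2M-Mx),\qquad D(q)=\mathbb E_{q^{\otimes M}}\,\varphi\Big(\frac{X_1+\dots+X_M}{M}\Big).$$
For all the utilities above, $\varphi(0)=0$, $\frac12\le\varphi'\le1$ and $|\varphi''|\le1$.

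**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $T=B/(Mc_{\min})$, $\ \ell=\log T$ | Bound on the number of rounds, and its logarithm |
| $\chi=c_{\max}/c_{\min}$ | Cost ratio |
| $\theta_i=G-D(\nu_i)$ | Expected utility of a round on MC $i$ |
| $\rho=\max_i\theta_i/c_i$ | Best utility-cost ratio, attained by MC $*$ |
| $\Delta_i=c_i\rho-\theta_i$ | Gap of MC $i$ |
| $y_i=G-c_i\rho=D(\nu_i)-\Delta_i$ | Value of $D$ at which MC $i$ would tie with MC $*$ |
| $T_i$ | Total number of rounds on MC $i$ |

We assume $T\ge3$ and $1\le M\le T$ throughout.

### B. Problem Formulation

A policy earns $\mathbb E\sum_i\theta_iT_i$. An oracle that knows the laws therefore earns exactly
$$V_0=\max\Big\{\sum_i\theta_in_i:\ n\in\mathbb Z_{\ge0}^N,\ M\sum_ic_in_i\le B\Big\}.\tag{1}$$
The *loss* of a policy is $V_0-\sum_i\theta_iT_i\in[0,TG]$. Its *regret*, written $\mathrm{Reg}$, is the expected loss.

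A lower bound must exclude policies that simply guess the instance.

**Definition 1.** For $p\ge1$, a policy is *$p$-efficient* if $\mathrm{Reg}\le(\ell/\Delta_{\min})^p$ for all laws with a unique best MC. Here $\Delta_{\min}=\min\{1,\min_{i\ne*}\Delta_i\}$.

This is a polylogarithmic version of the uniformity condition in [11]. A guarantee of the form stated in [1] gives $p=3$ for large $T$.

Call an inferior MC a *contender* if $y_i>0$ and an *outsider* if $y_i<0$. An outsider would be inferior even with perfect QoE.

**Definition 2.** For $\eta\in(0,1)$, an instance is *$\eta$-regular* if:

- $N\le1/\eta$ and $\chi\le1/\eta$;
- $\Delta_i\ge\eta$ for every $i\ne*$;
- every $i\ne*$ is an outsider, or has $y_i\ge\eta$ and $\mathrm{Var}(\nu_i)\ge\eta$.

## IV. Algorithm Design

Fix a parameter $A\ge0$. The default is $A=0$; larger values serve only to prove sharpness. Put
$$\gamma=2000,\qquad \beta(n)=(\ell-A\log\ell)_++\gamma\log(n+1),\qquad W=G\log\ell .$$
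An MC with $n\ge1$ observations has the lower confidence bound
$$\underline D_i=\max\Big\{\min\{D(q):n\,\mathrm{KL}(\hat\nu_{i,n}\|q)\le\beta(n)\},\ \ D(\hat\nu_{i,n})-\sqrt{2\ell/n}\Big\}.$$
An untried MC has $\underline D_i=0$. The *index* of MC $i$ is $(G-\underline D_i)/c_i$.

> **Algorithm 1: Index-and-Pack**
>
> *Index Stage.* While the remaining budget is at least $Mc_{\max}(W+1)$, select an MC of largest index and update its index.
>
> *Packing Stage.* Estimate $\theta_i$ by $G-D(\hat\nu_{i,n})$ for each MC tried so far. Using only these MCs, find an integer plan of largest estimated utility within the remaining budget, and execute it.

The minimum in $\underline D_i$ is a convex program in the weights on the observed points and on $0$. The final plan has at most $\chi(W+1)$ rounds.

## V. Theoretical Analysis

Below, $C$ and $c$ denote positive constants depending only on $\eta$ and $\alpha$. "Large $T$" means beyond a threshold that depends only on these and on the parameters $p,A,a$ in use. Nothing depends on $M$. Note that $\log2\le G\le C\log(2M)\le C\ell$.

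### A. Regret Analysis

For $y\ge0$ define
$$K(\mu,y)=\min\{\mathrm{KL}(\mu\|q):q\in\mathcal P,\ D(q)\le y\}.$$
The minimum exists by weak compactness and lower semicontinuity.

For a contender $i$, let $K_i=K(\nu_i,y_i)$, let $q_i$ be a minimizer, and let $v_i$ be the variance of $\log(d\nu_i/dq_i)$ under $\nu_i$. With independent standard normal variables $Z_i$, put
$$\xi_i=\max\Big\{1,\Big\lceil\frac{\ell+Z_i\sqrt{v_i\ell/K_i}}{MK_i}\Big\rceil\Big\},\qquad H=\sum_{\text{contenders}}\frac{\Delta_i}{K_i}.$$

For a vector $k$ indexed by the contenders, let $V(k)$ be the value of (1) under the extra constraints $n_i\ge k_i$. If $k$ is unaffordable, set $V(k)=\rho B/M-\sum_i\Delta_ik_i$ by convention. Our formula for the optimal regret is
$$R^\star=\mathbb E\,\Psi(\xi),\qquad\text{where }\ \Psi(k)=V_0-V(k).$$

A plan $n$ that leaves $B'$ unspent has utility
$$\sum_i\theta_in_i=\rho(B-B')/M-\sum_i\Delta_in_i.\tag{2}$$
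Buying $k$ and filling the rest with MC $*$ leaves $B'<Mc_*$. Hence
$$0\le\rho B/M-\sum_i\Delta_ik_i-V(k)\le G,\qquad\Big|\Psi(k)-\sum_i\Delta_ik_i\Big|\le G.\tag{3}$$

### B. Auxiliary Results

Write $\mu(f)=\int f\,d\mu$ and $S_q(t)=q((t,1])$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^1$ norm and the usual pairing on $[0,1]$. The standard normal distribution function is $\Phi$.

**Lemma 1 (Standard inequalities).**

(a) For the empirical law $\hat\nu_n$ of an i.i.d. sample from $\nu$,
$$\mathbb P(\|S_{\hat\nu_n}-S_\nu\|_\infty>x)\le2e^{-2nx^2},\qquad \mathbb E\sup_{n\ge m}\|S_{\hat\nu_n}-S_\nu\|_\infty^2\le4/m.$$

(b) Let a martingale start at $0$, have increments at most $b$, and have total conditional variance at most $v$. Its final value is at least $x>0$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

(c) Let $\Lambda$ be a sum of $n$ i.i.d. variables with mean $K$, variance $v>0$ and third absolute central moment $\mu_3$. For an absolute constant $C_0$ and all $z$,
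$$|\mathbb P(\Lambda\le nK+z\sqrt{nv})-\Phi(z)|\le C_0\,\mu_3v^{-3/2}n^{-1/2}(1+|z|)^{-3}.$$

*Proof.* See [21], [22] and [23], respectively. The second bound in (a) follows from the first and Doob's $L^2$ inequality, because the distance is a reverse submartingale. ∎

**Lemma 2.** The functional $D$ is convex. Let $w_q(t)=\mathbb E_q\,\varphi'((t+X_2+\dots+X_M)/M)$. This function is $1$-Lipschitz with values in $[\frac12,1]$, and
$$\|w_q-w_{q'}\|_\infty\le\|S_q-S_{q'}\|,\qquad D(q')-D(q)\ge\langle w_q,S_{q'}-S_q\rangle.\tag{4}$$
The last expression is the derivative of $D$ at $q$ toward $q'$. Consequently,
$$|D(q)-D(q')|\le\|S_q-S_{q'}\|,\qquad\tfrac12\|S_q\|\le D(q)\le\langle w_q,S_q\rangle\le1.$$
For $t\ge0$, the law $q^{[t]}=e^{-t}q+(1-e^{-t})\delta_0$ satisfies
$$D(q^{[t]})\le e^{-t}D(q),\qquad\mathrm{KL}(\mu\|q^{[t]})\le\mathrm{KL}(\mu\|q)+t.\tag{5}$$

*Proof.* We have $\log s=\int_0^\infty(e^{-t}-e^{-ts})\,dt/t$. For $\alpha<1$, $s^\alpha$ is a positive multiple of $\int_0^\infty(1-e^{-ts})t^{-1-\alpha}dt$. When $s$ is the total QoE, $\mathbb Ee^{-ts}=(\int e^{-t(2-x)}dq)^M$ is convex in $q$. So $D$ is convex. For $\alpha=1$ it is linear.

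The first bound in (4) follows from the quantile coupling, under which $\mathbb E|X-X'|=\|S_q-S_{q'}\|$. Differentiating the product measure and integrating by parts gives the derivative, and convexity gives the second bound. The remaining claims follow from (4), convexity, $D(\delta_0)=0$ and $q^{[t]}\ge e^{-t}q$. ∎

**Lemma 3.** Let $\mathcal F$ be a compact, convex, finite-dimensional set of nonnegative continuous functions that contains $1$. Then $\mu(\log f)$ has a maximizer $f\in\mathcal F$, and $\mu(h/f)\le1$ for all $h\in\mathcal F$. The measure
$$Q=f^{-1}\cdot\mu+(1-\mu(1/f))\,\delta_0$$
lies in $\mathcal P$. It satisfies $\mathrm{KL}(\mu\|Q)\le\mu(\log f)$, and $Q(h)\le1$ for all $h\in\mathcal F$ with $h(0)=0$.

*Proof.* The objective is upper semicontinuous and its maximum is nonnegative. So $f$ exists and is positive $\mu$-almost surely. For $0<t\le\frac12$, the function $t^{-1}\log(1+t(h/f-1))$ is at least $-2\log2$ and has nonpositive integral. Fatou's lemma as $t\downarrow0$ gives $\mu(h/f)\le1$. The claims about $Q$ follow. ∎

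**Lemma 4.** Let $i$ be a contender in an $\eta$-regular instance. There is a version $f_i$ of $d\nu_i/dq_i$ such that $\Lambda_i(n)=\sum_{t\le n}\log f_i(X_{i,t})$ satisfies
$$nK(\hat\nu_{i,n},y_i)\ge\Lambda_i(n),\qquad\mathbb P(\Lambda_i(n)\le b)\le e^{b/2-n\eta^2/2}.\tag{6}$$
Moreover, $K_i$ and $v_i$ lie in $[c,C]$, and $\nu_i(|\log f_i|^3)\le C$.

*Proof.* Drop the index $i$. By (5), $K<\infty$. Also $D(q)=y$, since otherwise moving $q$ toward $\nu$ would lower the divergence. Put $h(x)=\int_0^xw_q/\langle w_q,S_q\rangle$. Then $q(h)=1$, $h\le1/\eta$ and $h'\ge\frac12$.

If $q'(h)<1$, then $D$ initially decreases from $q$ toward $q'$. Convexity of the divergence then gives $\mathrm{KL}(\nu\|q')\ge K$. Applying this to $q'^{[t]}$ and letting $t\downarrow0$ extends it to $q'(h)=1$.

Apply Lemma 3 to $\nu$ and the segment from $1$ to $h$. It gives $f=1-\lambda+\lambda h$ with $\nu(\log f)\ge K$. Since $q(f)=1$, we get $\mathrm{KL}(\nu\|f\cdot q)=K-\nu(\log f)\le0$. Thus $\nu=f\cdot q$.

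If $D(q')\le y$, then (4) gives $q'(f)\le1$. Jensen's inequality then gives $\mathrm{KL}(\mu\|q')\ge\mu(\log f)$ for every $\mu$, which proves the first part of (6). The equality case shows that every minimizer has the same likelihood ratio, so $v_i$ is well defined.

Next, $\lambda\ge\mathrm{TV}(\nu,q)\ge D(\nu)-D(q)\ge\eta$. Pinsker's inequality gives $K\ge2\eta^2$. The Hellinger affinity satisfies $\nu(f^{-1/2})\le\sqrt{1-\eta^2}$, and Markov's inequality gives the second part of (6).

The bounds $f\le1/\eta$ and $\nu(1/f)\le1$ control all moments of $\log f$ from above. Finally, $(\log f)'\ge\eta^2/2$, so $v\ge\eta^4\,\mathrm{Var}(\nu)/4$. ∎

The next theorem justifies the confidence bound.

**Theorem 1.** For all $M,n\ge1$ and $q\in\mathcal P$, the empirical law $\hat\nu$ of $n$ independent draws $X_1,\dots,X_n$ from $q$ satisfies
$$\mathbb E\exp\big(nK(\hat\nu,D(q))\big)\le(n+1)^{\gamma-2}.$$

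*Proof.* Let $m=\|S_q\|$. The case $m=0$ is trivial, so assume $m>0$. Put $d=640$. Let $\Pi$ replace a function by its averages on $d$ equal subintervals of $[0,1]$, and put $\Pi^\perp=I-\Pi$. The function $e_x=\Pi^\perp\mathbf 1_{[0,x)}$ is supported on one subinterval, and
$$\|e_x\|\le\min\{2x,\tfrac1{2d}\},\qquad\int e_x^2\le x,\qquad\Pi^\perp S_\mu=\int e_x\,d\mu(x).\tag{7}$$

Let $\mathcal W$ consist of the functions $\Pi^\perp w_q+\zeta$, where $\zeta$ is constant on each subinterval with values in $[\frac38,\frac98]$. Since $\|\Pi^\perp w_q\|_\infty\le1/d$, these take values in $[\frac14,\frac54]$. Define
$$\mathcal F=\Big\{f(x)=\lambda_0+\lambda_1\int_0^xw:\ \lambda_0,\lambda_1\ge0,\ w\in\mathcal W,\ q(f)=1\Big\}.$$
This set is compact and convex, contains $1$, and has dimension at most $d+1$. Each $f\in\mathcal F$ is a convex combination of $1$ and a function that is at least $x/(5m)$. With the convention $0/0=0$,
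$$x/f(x)\le\max\{x,5m\}\le5.\tag{8}$$

*Step 1: reduction to $\mathcal F$.* Let $\hat f$ and $Q$ be given by Lemma 3 for $\hat\nu$. Put $F=S_Q-S_q$ and $r=\|\Pi^\perp F\|$. Then $\langle w,F\rangle\le0$ for all $w\in\mathcal W$. Hence $\|S_Q\|\le5m$, and (7) gives
$$r\le r_0:=\min\{12m,1/d\}.$$
Choose $w=\Pi^\perp w_q+\Pi w_Q+\frac18\operatorname{sgn}(\Pi F)$, which lies in $\mathcal W$. By (4),
$$\begin{aligned}D(Q)-D(q)&\le\langle w_Q-w,F\rangle=\langle w_Q-w_q,\Pi^\perp F\rangle-\tfrac18\|\Pi F\|\\&\le(\|\Pi F\|+r)\,r-\tfrac18\|\Pi F\|\le r^2.\end{aligned}$$
Since $D(q)\ge m/2$, applying (5) to $Q$ with $t=2r^2/m$ gives
$$K(\hat\nu,D(q))\le\hat\nu(\log\hat f)+2r^2/m.\tag{9}$$

*Step 2: averaging over $\mathcal F$.* For $f\in\mathcal F$ put
$$r_f=\Big\|\frac1n\sum_t\frac{e_{X_t}}{f(X_t)}-\Pi^\perp S_q\Big\|,$$
so that $r=r_{\hat f}$. Consider $f=(n\hat f+h)/(n+1)$ with $h\in\mathcal F$. These functions fill at least a fraction $(n+1)^{-d-1}$ of the volume of $\mathcal F$. They satisfy $\prod_tf(X_t)\ge e^{-1}\prod_t\hat f(X_t)$.

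Let $J=\hat\nu(x|1/f-1/\hat f|)$. By (7), $|r-r_f|\le2J$. From (8) and $\hat\nu(h/\hat f)\le1$ we get $J\le10/n$. From $f\ge\hat f/2$ we get $J\le\hat\nu(x/\hat f)\le5m$. Therefore $J^2\le50m/n$ and
$$r^2\le2\min\{r_f,r_0\}^2+400m/n.$$
Let $df$ be the uniform probability on $\mathcal F$. Then (9) yields
$$e^{nK(\hat\nu,D(q))}\le e^{801}(n+1)^{d+1}\int_{\mathcal F}\prod_tf(X_t)\,\exp\big(4n\min\{r_f,r_0\}^2/m\big)\,df.\tag{10}$$

*Step 3: the quadratic term.* Fix $f$. In expectation, the product in (10) changes the sampling law to $f\cdot q$. Under this law the vectors $Y_t=e_{X_t}/f(X_t)$ have mean $\Pi^\perp S_q$. By (7) and (8),
$$\|Y_t\|\le b:=\max\{\tfrac1{2d},10m\},\qquad\mathbb E\|Y_t\|\le r_0,\qquad br_0\le10m/d.$$
Comparing with the $L^2$ norm gives $(\mathbb Er_f)^2\le q(x/f)/n\le6m/n$.

Following Yurinskii [24], consider the Doob martingale of $nr_f$. Given the past, its $t$-th increment is a centered $1$-Lipschitz function of $Y_t$. The increment is therefore at most $2b$, with conditional variance at most $\mathbb E\|Y_t\|^2\le br_0$.

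Put $U=\min\{(r_f-\mathbb Er_f)_+,r_0\}$. For $0<x\le r_0$, Lemma 1(b) gives
$$\mathbb P(U\ge x)\le e^{-nx^2/(4br_0)}\le e^{-16nx^2/m}.$$
Hence $\mathbb Ee^{8nU^2/m}\le2$. Also $4n\min\{r_f,r_0\}^2/m\le8nU^2/m+48$. The expectation of (10) is thus at most $2e^{849}(n+1)^{641}\le(n+1)^{\gamma-2}$. ∎

### C. Regret Upper and Lower Bounds

Let $\mathcal E$ be the event that $|D(\hat\nu_{i,n})-D(\nu_i)|\le\sqrt{2\ell/n}$ for all $i$ and all $n=kM$ with $1\le k\le T$. For $s\in[0,1)$, let $\mathcal G_s$ be the event that
$$nK(\hat\nu_{*,n},D(\nu_*)+s)\le\beta(n)\quad\text{for all }n\ge1.$$
Mixing a minimizer with $\mu$ shows that $K(\mu,y+s)\le(1-s)K(\mu,y)$. Lemma 1(a), Theorem 1 and union bounds therefore give
$$\mathbb P(\mathcal E^c)\le2NT^{-3},\qquad\mathbb P(\mathcal G_s^c)\le(\ell^A/T)^{1+s}.\tag{11}$$
On $\mathcal E\cap\mathcal G_s$, at all times and for any MC $i$ with $n\ge1$ observations,
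$$\mathrm{index}_*\ge\rho-s/c_*,\qquad\mathrm{index}_i\le\rho+\big(2\sqrt{2\ell/n}-\Delta_i\big)/c_i.\tag{12}$$

**Lemma 5.** On every instance, Algorithm 1 satisfies
$$\mathrm{Reg}\le\sum_{i:\Delta_i>0}\Big(\frac{8\ell}{M\Delta_i}+\Delta_i\Big)+\chi G(W+1)+G(\ell^A+N).$$
If $N,\chi\le1/\eta$ and $T$ is large, it is $(A+3)$-efficient.

*Proof.* On $\mathcal E\cap\mathcal G_0$, (12) shows that the Index Stage selects an inferior MC only while $n\le8\ell/\Delta_i^2$. That stage leaves a budget $B'$ with $\rho B'/M\le\chi G(W+1)$. By (2), the loss is at most the first two terms. By (11), the complementary event contributes at most the last term. Efficiency follows from $\Delta_i\le\chi G$ and $G\le C\ell$. ∎

For a contender $i$, define
$$\tau_i(b)=\inf\{k\ge1:\Lambda_i(kM)>b\}.$$
Both bounds in the main theorem reduce to $\mathbb E\Psi(\tau(b))$ with $b$ near $\ell$, which we now evaluate. Put
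$$\epsilon_1=\frac{\log\ell}{M},\qquad\epsilon_2=\frac{(\log\ell)^2}{\sqrt\ell}.$$

**Theorem 2.** Fix $a\in\mathbb R$ and let $b=\ell+a\log\ell$. For every $\eta$-regular instance and large $T$,
$$\big|\mathbb E\Psi(\tau(b))-R^\star-aH\epsilon_1\big|\le C\epsilon_1+C(1+|a|)\epsilon_2.$$

*Proof.* Fix a contender and drop its index. Put $\sigma=\sqrt{v\ell/K}$, $z_n=(b-nK)/\sigma$ and
$$\xi(b)=\max\{1,\lceil(b+\sigma Z)/(MK)\rceil\}.$$
Then $\xi=\xi(\ell)$, and $\mathbb P(\xi(b)>k)=\Phi(z_{kM})$ for $k\ge1$.

*Step 1: returns below the boundary.* By the strong Markov property and (6),
$$\sum_{k\ge1}\big|\mathbb P(\Lambda(kM)\le b)-\mathbb P(\tau(b)>k)\big|\le\sum_{j\ge1}\mathbb P(\Lambda(jM)\le0)\le C/M.$$

*Step 2: normal approximation.* We bound $E_n=|\mathbb P(\Lambda(n)\le b)-\Phi(z_n)|$ by applying Lemma 1(c) at $z_n'=z_n\sqrt{\ell/(nK)}$.

- If $\ell/2\le nK\le2\ell$, then $z_n'$ is within a factor $\sqrt2$ of $z_n$, and $|z_n'-z_n|\le C|z_n|(1+|z_n|)/\sqrt\ell$. With the mean value theorem, $E_n\le C\ell^{-1/2}(1+|z_n|)^{-3}$.
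- If $nK<\ell/2$, then $z_n'\ge c\ell/\sqrt n$ and $z_n\ge c\sqrt\ell$. So $E_n\le C\ell^{-2}$.
- If $nK>2\ell$, then $z_n,z_n'\le-c\sqrt n$. So $E_n\le Cn^{-2}$.

The points $z_{kM}$ are spaced $MK/\sigma$ apart. Summing over $k$ and using Step 1 gives
$$\sum_{k\ge1}\big|\mathbb P(\tau(b)>k)-\mathbb P(\xi(b)>k)\big|\le C(M^{-1}+\ell^{-1/2}).$$
For integer variables, this sum bounds both the difference of the means and the total variation distance.

*Step 3: moving the boundary.* Shifting a Gaussian gives $\mathrm{TV}(\xi(b),\xi)\le|b-\ell|/\sigma$. Comparing a unimodal sum with its integral gives, for $x\ge\ell/2$,
$$\frac d{dx}\mathbb E\xi(x)=\sum_{k\ge1}\frac1\sigma\Phi'\Big(\frac{x-kMK}\sigma\Big)=\frac1{MK}+O(1/\sigma).$$
Hence both $\mathrm{TV}(\tau(b),\xi)$ and $|\mathbb E\tau(b)-\mathbb E\xi-a\epsilon_1/K|$ are at most
$$C/M+C(1+|a|)(\log\ell)/\sqrt\ell.$$

*Step 4: the knapsack.* The coordinates of $\tau(b)$ are independent, as are those of $\xi$. By (3),
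$$\Big|\mathbb E\Psi(\tau(b))-R^\star-\sum_i\Delta_i\big(\mathbb E\tau_i(b)-\mathbb E\xi_i\big)\Big|\le2G\sum_i\mathrm{TV}(\tau_i(b),\xi_i).$$
Contenders have $\Delta_i\le1$. If $M\le\ell^2$, then $G\le C\log\ell$ and Step 3 finishes the proof. If $M>\ell^2$, then $\tau_i(b)$ and $\xi_i$ each equal $1$ with probability at least $1-e^{-\ell}$, by (6) and the Gaussian tail. The right side is then at most $C\ell e^{-\ell}$, and the bound on the means in Step 3 again suffices. ∎

We can now state the main result.

**Theorem 3.** Fix $\eta$, $p\ge1$ and $A\ge0$. For large $T$, every $1\le M\le T$ and every $\eta$-regular instance, the following hold.

(a) Every $p$-efficient policy satisfies
$$\mathrm{Reg}\ge R^\star-Cp\,(\epsilon_1+\epsilon_2).$$

(b) If no outsider has $\theta_i>\theta_*$, then Algorithm 1 satisfies
$$\mathrm{Reg}\le R^\star+(C-AH)\,\epsilon_1+C(1+A)\,\epsilon_2.$$
If some outsider has $\theta_i>\theta_*$, the same bound holds with $G$ added.

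The proof is in the Appendix. Part (a) covers efficient policies designed for the instance at hand, whereas Algorithm 1 knows neither the laws nor $\eta$.

**Corollary 1.** Consider a sequence of $\eta$-regular instances with $T\to\infty$, at least one contender, and no outsider with $\theta_i>\theta_*$.

(a) Suppose $M/\log\log T\to\infty$. For every $p\ge3$, the least regret of a $p$-efficient policy is $R^\star+o(1)$. Algorithm 1 with $A=0$ attains it.

(b) Suppose $M=O(\log\log T)$. For every $p$ and $x>0$, there is $p'$ such that some $p'$-efficient policy eventually beats every $p$-efficient policy by at least $x$. Thus no efficient policy is within $o(1)$ of all efficient policies.

*Proof.* In (a), $\epsilon_1+\epsilon_2\to0$, so Lemma 5 and Theorem 3 apply. In (b), $\epsilon_1$ and $H$ are bounded away from zero. Algorithm 1 beats every $p$-efficient policy by at least $(AH-C-Cp)\epsilon_1-o(1)$. Take $A$ large and $p'=A+3$. ∎

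## VI. Performance Evaluation

This section is analytic and reports no simulations. We take $g=\log$.

### A. Benchmarks

Let $M=4$. Give MC 1 constant QoE $1$ and unit cost $1$, and give MC 2 constant QoE $2$ and unit cost $2$. MC 1 is best, because $\log4>\frac12\log8$. While both are affordable, the policy of [1] selects MC 1 only if its confidence radius is at least $\sqrt2-1$. This happens $O(\log B)$ times, so its regret is linear.

A second benchmark treats each round's utility as an arbitrary bounded reward. Mixing the reward law with a point mass at $G$ shows that its information number is at most $\log(D(\nu_i)/y_i)\le\log(1/\eta)$. Our information per round is $MK_i\ge2\eta^2M$. The leading coefficient therefore improves by a factor of order $M$.

### B. Result Analysis

**Fixed number of users.** By (3), $R^\star=H\ell/M+O(G)$. The optimal regret on regular instances is $(H/M)\log B+O(\log\log B)$.

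**Equal costs.** Here $\Psi(k)=\sum_i\Delta_ik_i$ for affordable $k$. If $\log\ell\ll M\ll\sqrt\ell$, the rounding error in $\xi_i$ becomes uniform, and the optimal regret is
$$\sum_{i\neq *}\Delta_i\Big(\frac{\ell}{MK_i}+\frac12\Big)+o(1).$$
If $M\gg\sqrt\ell$ and each $\ell/(MK_i)$ stays away from the positive integers, it is
$$\sum_{i\ne *}\Delta_i\Big\lceil\frac{\ell}{MK_i}\Big\rceil+o(1).$$

**Unequal costs.** Let $M\ge\ell^2$, $\nu_1=\mathrm{Ber}(3/4)$, $\nu_2=\mathrm{Ber}(1/2)$, $c_1=1$ and $c_2=(\theta_2+0.1)/\theta_1$. MC 2 is a contender with $\theta_2>\theta_1$, and $R^\star=\Psi(1)+o(1)$.

- Suppose the fractional part of $B/M$ is at least $c_2-1=O(1/\log M)$. Then the oracle itself rents MC 2, and the optimal regret tends to zero.
- Suppose $B/M$ is an integer. Then renting MC 2 forfeits at least one round, and $\Psi(1)\ge0.1\,\theta_1/(\theta_2-\theta_1+0.1)$. The optimal regret is $\Theta(\log M)$.

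The optimal regret thus oscillates with the budget.

**The condition on outsiders cannot be dropped.** Let $M$ be large, $(c_1,c_2)=(1,\frac32)$, $B/M\in\mathbb Z+\frac12$ and $\nu_1=\mathrm{Ber}(1/2)$. Let $\nu_2$ be $\mathrm{Ber}(1/4)$ or $\mathrm{Ber}(3/4)$. In both cases MC 2 is an outsider and $R^\star=0$.

Any policy tries MC 2 with the same probability $\pi$ in both cases. Its regret is at least $(1-\pi)(\theta_2-\theta_1)$ in the first and $\pi(\theta_1-\theta_2)$ in the second. So no policy attains $R^\star+o(1)$ on both.

## VII. Conclusion

We replaced the $O(\log B)$ bound for budgeted QoE scheduling by a formula for the optimal regret. It is accurate to $o(1)$ when $M\gg\log\log B$, and it accounts for sampling noise, whole rounds and the integer budget. The constants are not optimized, so the result does not establish an advantage at moderate budgets. Ties for the best MC and contenders with deterministic QoE are covered by Lemma 5, but their regret to this precision remains open.

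## Appendix: Proof of Theorem 3

### A. Lower Bound

Fix a $p$-efficient policy and a contender $i$. Put $L=\ell^2$ and $b=\ell-(3p+8)\log\ell$.

Replace $\nu_i$ by $q_i^{[1/L]}$, and let $\mathbb P'$ denote the resulting law. By (5), MC $i$ now earns at least $c_i\rho+\eta/(2L)$ per round. It is therefore the unique best MC, and every other gap is at least $\eta^2/(2L)$.

The new oracle earns at least $\rho B/M+\eta^2T/(2L)-G$. A plan with $MT_i\le L$ earns at most $\rho B/M+LG$, so for large $T$ it loses at least $\eta^2T/(4L)$. Efficiency and Markov's inequality give
$$\mathbb P'(MT_i\le L)\le\Big(\frac{2\ell L}{\eta^2}\Big)^p\frac{4L}{\eta^2T}\le\frac{\ell^{3p+3}}T.$$

The event $\{T_i=k\}$ depends on stream $i$ only through its first $kM$ entries. For $kM\le L$, their likelihood ratio is at most $e^{1+\Lambda_i(kM)}$. Summing over $k$ gives
$$\mathbb P\big(MT_i\le L,\ \Lambda_i(MT_i)\le b\big)\le e^{1+b}\,\ell^{3p+3}/T=e\,\ell^{-5}.$$

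If $T_i<\tau_i(b)$, then either this event occurs or $M(\tau_i(b)-1)>L$. By (6), the latter has probability at most $e^{b/2-L\eta^2/2}$. Let $\mathcal A$ be the event that $T_i\ge\tau_i(b)$ for all contenders. Then $\mathbb P(\mathcal A^c)\le\ell^{-4}$.

On $\mathcal A$, the realized plan is feasible for $V(\tau(b))$, so the loss is at least $\Psi(\tau(b))$. Off $\mathcal A$, the loss is nonnegative. By (3) and (6), $\mathbb E\Psi(\tau(b))^2\le C\ell^2$. The Cauchy–Schwarz inequality gives
$$\mathrm{Reg}\ge\mathbb E\Psi(\tau(b))-C/\ell.$$
Theorem 2 with $a=-(3p+8)$ proves (a), since $H\le C$.

### B. Upper Bound

Put $b=\ell+(2\gamma-A)\log\ell$. Let $\mathcal B$ be the event that $\mathcal E$ and $\mathcal G_0$ hold and that $\tau_i(b)\le\ell^2$ for all contenders. By (6) and (11), $\mathbb P(\mathcal B^c)\le2\ell^A/T$.

*Step 1: the event $\mathcal B^c$.* Take $s=\eta^2/2$, so that $s/c_*\le\Delta_i/(2c_i)$ for all $i\neq*$. On $\mathcal E\cap\mathcal G_s$, (12) shows that the Index Stage selects an inferior MC only while $n\le32\ell/\Delta_i^2$. As in Lemma 5, the loss is then at most $\ell^3$. The contribution of $\mathcal B^c$ to the regret is therefore at most
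$$\ell^3\,\mathbb P(\mathcal B^c)+TG\big((\ell^A/T)^{1+s}+2NT^{-3}\big)\le1/\ell.$$

Steps 2–4 take place on $\mathcal B$. Let $k_i$ be the number of Index Stage rounds on MC $i$, and let $k$ collect these counts for the contenders.

*Step 2: upper bounds on exploration.* Every selected MC has index at least $\rho$. An outsider has index at most $G/c_i<\rho$, so it is never selected.

Suppose a contender is selected with $n\ge1$ observations. Then $n\le8\ell/\eta^2\le\ell^2-1$ by (12), and $\underline D_i\le y_i$. By (6),
$$\Lambda_i(n)\le nK(\hat\nu_{i,n},y_i)\le\beta(n)\le b.$$
Hence $k_i\le\tau_i(b)$.

*Step 3: lower bounds on exploration.* The Index Stage lasts at least $T/\chi-W-1$ rounds. By Step 2, all but $C\ell$ of them go to MC $*$.

Put $t=\log(2/\eta)$, and suppose a contender $i$ has at most $\ell/(2t)$ observations throughout the stage. Applying (5) to $\hat\nu_{i,n}^{[t]}$ shows that the first term in $\underline D_i$ is at most $\eta/2$. The second term is nonpositive. So the index of MC $i$ always exceeds $\rho$ by at least $\eta/(2c_{\max})$. By (12), no MC is then selected more than $C\ell$ times, which contradicts the length of the stage.

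Thus MC $*$ and every contender finish the stage with at least $m=\max\{M,\ell/(2t)\}$ observations. Their estimates have error at most
$$E=\max_i\sup_{n\ge m}|D(\hat\nu_{i,n})-D(\nu_i)|.$$
Lemma 1(a) gives $\mathbb E[E]\le2\sqrt{N/m}$.

*Step 4: packing.* Let $V^\circ(k)$ be defined like $V(k)$, with outsiders forbidden. The first bound in (3) also holds for $V^\circ$, so $V^\circ(k)\ge V(k)-G$. Outsiders cost more than MC $*$. If none has $\theta_i>\theta_*$, each can be replaced by MC $*$, and then $V^\circ(k)=V(k)$.

Let the plan $n$ attain $V^\circ(k)$. By (2) and (3), $\sum_i\Delta_i(n_i-k_i)\le G$, where the sum is over contenders. The plan therefore uses at most $G/\eta$ further rounds on contenders. By optimality, it leaves less than $Mc_*$ unspent.

The Index Stage leaves at least $Mc_{\max}W$, and $W\ge G/\eta+1$ for large $T$. Consequently $n_*\ge k_*$, so the Packing Stage can complete the plan $n$.

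Every completion has at most $\chi(W+1)$ rounds, so its utility is estimated to within $\chi(W+1)E$. Therefore
$$\sum_i\theta_iT_i\ge V^\circ(k)-2\chi(W+1)E.$$
Since $k\le\tau(b)$ and $\tau(b)$ is affordable on $\mathcal B$, we also have $V(k)\ge V(\tau(b))$.

*Step 5: expectations.* We have
$$\chi(W+1)\,\mathbb E[E]\le\frac{C\log(2M)\log\ell}{\sqrt{\max\{M,\ell\}}}\le C\epsilon_2.$$
By (3), $\Psi\ge-G$. Combining this with Steps 1 and 4,
$$\mathrm{Reg}\le\mathbb E\Psi(\tau(b))+G\,\mathbb P(\mathcal B^c)+C\epsilon_2+1/\ell,$$
with $G$ added if some outsider has $\theta_i>\theta_*$. Theorem 2 with $a=2\gamma-A$ proves (b). ∎
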